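# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR MINIMAX CURRICULUM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax curriculum learning (MCL) alternates greedy selection of a training set with a gradient step on that set. Its main theorem bounds the distance from the limit of this process to the minimax solution. We prove the theorem by applying strong convexity once, to the loss on the selected set. The proof needs no case analysis, no auxiliary objective and no convexity of the max-function, and it improves the factor $1/\alpha-1$ to $1-\alpha$. The outer-loop theorem follows directly. We also show that the accompanying finite-step theorem is false as stated, and we derive a corrected version from the same inequality.

## 1 INTRODUCTION

A curriculum presents a learner with a sequence of training sets. MCL (Zhou & Bilmes, 2018) obtains these sets from the problem

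$$\min_{w\in\mathbb R^m} g(w),\qquad g(w)\triangleq\max_{A\subseteq V,\,|A|\le k}\ \sum_{i\in A}\ell_i(w)+\lambda F(A). \tag{1}$$

Here $V$ is a finite set of samples, $\ell_i(w)\ge0$ is the loss on sample $i$, and $\lambda\ge0$. The function $F$ rewards diversity and is nonzero, monotone and submodular, with $F(\emptyset)=0$. We work with the submitted version of that paper, cited as [S]. All of our comments on its statements refer to that version.

MCL solves the inner maximization only up to a factor $\alpha\in(0,1]$. The main theorem of [S], on which its other two theorems are built, is Theorem 1. It states that if the losses are $\beta$-strongly convex, $|V|\ge k$, and the inner loop converges to $\hat w$, then the solution $w^*$ of Eq. (1) satisfies

$$\|\hat w-w^*\|^2\le\frac{2}{k\beta}\Big(\frac1\alpha-1\Big)g(w^*). \tag{2}$$

The proof in [S] first shows that $g$ is strongly convex, which converts distance into a gap in objective value. It then studies the nonconvex surrogate $\hat g$ defined by the approximate maximizer, treating global and local minima separately. For local minima it constructs a third function, the maximum of all pieces of $\hat g$, and compares values through the minimizer of that function. We know of no other published proof of Eq. (2).

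The closest later work is by Adibi et al. (2021), who study gradient–greedy methods for general convex-submodular problems. They obtain $\alpha g(\bar w)\le g(w^*)+\epsilon$ for an averaged iterate $\bar w$, under smoothness assumptions and with prescribed step sizes. In convex optimization, it is classical that an approximate maximizer supplies an $\epsilon$-subgradient of a max-function (see, e.g., Larsson et al., 2003). Devolder et al. (2013) study inexact lower models that include a quadratic term.

### 1.1 Our Approach

We use such a lower model directly. The objective of the selected set lies below $g$ everywhere, and at the current iterate it is at least $\alpha g(w^*)$. Once its gradient vanishes, it grows quadratically away from that iterate. At $w^*$ it is still at most $g(w^*)$, so the growth cannot exceed $(1-\alpha)g(w^*)$. This is the whole argument.

The lower model itself is standard. Our contribution is the observation that it replaces every step of the original proof and gives a better constant. It also applies to any comparison point in place of $w^*$, which shortens the rest of the analysis.

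## 2 MINIMAX CURRICULUM LEARNING

Fix $\lambda$ and $1\le k\le|V|$, and let every $\ell_i:\mathbb R^m\to\mathbb R_+$ be $\beta$-strongly convex. The function $g$ is continuous and coercive, so it has a minimizer $w^*$. At iterate $w^t$, the inner loop selects a set $A_t$ of $k$ samples such that

$$h_t(w)\triangleq\sum_{i\in A_t}\ell_i(w)+\lambda F(A_t)\qquad\text{satisfies}\qquad h_t(w^t)\ge\alpha\, g(w^t). \tag{3}$$

It then updates $w^t$ using $d_t=\nabla h_t(w^t)$, or any subgradient if the losses are not differentiable.

The inner loop *converges to* $\hat w$ if $w^t\to\hat w$ and the gradients vanish, at least on average. That is, for some weights $a_t\ge0$ with $\sum_t a_t=\infty$,

$$\frac{\sum_{t<n}a_td_t}{\sum_{t<n}a_t}\longrightarrow0. \tag{4}$$

This includes the stationary points $\nabla\hat g(\hat w)=0$ considered in [S], by taking $w^t=\hat w$ and $d_t=0$.

For gradient descent, $w^{t+1}=w^t-\eta_td_t$ with $\sum_t\eta_t=\infty$, Eq. (4) follows from $w^t\to\hat w$, because $\sum_{t<n}\eta_td_t=w^0-w^n$ is bounded. Appendix 3.1 checks the other update rules named in [S]. The $d_t$ of a convergent run are bounded, being subgradients of finitely many convex functions on a bounded set.

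The outer loop runs stages $T=0,1,\dots$, each of $p$ inner steps and each starting where the previous one ended. Stage $T$ uses $\lambda=\lambda_0(1-\gamma)^T$ with $\gamma\in[0,1]$, and either $k=k_0+T\Delta$ or $k=k_0(1+\Delta)^T$.

### 2.1 Submodular Maximization

The main theorem takes $\alpha$ as given and does not use this subsection. The outer-loop results need a value of $\alpha$ for the greedy algorithm.

Write $F(j|S)=F(S\cup\{j\})-F(S)$, and let $\kappa_F=1-\min_{j:F(j)>0}F(j|V\setminus j)/F(j)$ be the curvature of $F$. Submodularity gives $F(j|S)\ge(1-\kappa_F)F(j)$ for $j\notin S$.

The following lemma combines the curvature estimate in Eq. (23) of [S] with the known "one minus curvature" guarantee for greedy (see Sviridenko et al., 2013). We include a proof. The sharper guarantee of Conforti & Cornuéjols (1984), which [S] uses, is not needed.

**Lemma 1.** *If $c_1>0$ and $\ell_j(w^t)\ge c_1F(j)$ for all $j$, then greedy selection satisfies Eq. (3) with $\alpha=1-\lambda\kappa_F/(c_1+\lambda)$.*

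*Proof.* Let $v_j=\ell_j(w^t)+\lambda F(j)$, so that $v_j\ge(c_1+\lambda)F(j)$. The marginal gain of an unselected $j$ is at least $v_j-\lambda\kappa_FF(j)\ge\alpha v_j$. At the $i$th greedy step, one of the $i$ elements with the largest $v_j$ is still available. Hence $h_t(w^t)$ is at least $\alpha$ times the sum of the $k$ largest $v_j$. That sum is at least $g(w^t)$, since $F(A)\le\sum_{j\in A}F(j)$. □

### 2.2 Convergence Analysis

**Theorem 1.** *(Inner-loop convergence) If the losses are $\beta$-strongly convex, $|V|\ge k$, and the inner loop converges to $\hat w$, then*

$$\frac{k\beta}{2}\|\hat w-u\|^2\le g(u)-\alpha\,g(w^*)\qquad\text{for all }u\in\mathbb R^m. \tag{5}$$

*In particular, taking $u=w^*$,*

$$\|\hat w-w^*\|^2\le\frac{2}{k\beta}(1-\alpha)\,g(w^*)\le\frac{2}{k\beta}\Big(\frac1\alpha-1\Big)g(w^*). \tag{6}$$

*Proof.* Since $A_t$ is feasible in Eq. (1) and $h_t$ is $k\beta$-strongly convex,

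$$g(u)\ \ge\ h_t(u)\ \ge\ h_t(w^t)+\langle d_t,u-w^t\rangle+\frac{k\beta}{2}\|u-w^t\|^2. \tag{7}$$

Average over $t<n$ with weights $a_t$ and let $n\to\infty$. The first term on the right is at least $\alpha g(w^t)\ge\alpha g(w^*)$. The second equals $\langle d_t,u-\hat w\rangle+o(1)$, so its average tends to $0$ by Eq. (4). The third tends to $\frac{k\beta}{2}\|u-\hat w\|^2$. □

**Remarks:** At a stationary point no averaging is needed: set $d_t=0$ in Eq. (7). Averaging extends the result to limits at which the selected set keeps changing and the gradients do not tend to zero.

The proof never asks whether the limit is a local or a global minimum of $\hat g$. The argument in [S] also applies to a global minimizer of $\hat g$ that is not a limit of the algorithm. Such points lie outside the theorem's statement, but Appendix 3.2 covers them for completeness.

We now fix a stage $T$, with its values of $\lambda$ and $k$, its objective $g$, its minimizer $w_T^*$ and its iterates $w^t$. As in [S], selection is greedy, and the inner loop is assumed to converge, if continued, to a point $\hat w_T$. Define

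$$c_1=\inf_{t,\ j:F(j)>0}\frac{\ell_j(w^t)}{F(j)},\qquad c_2=\max_{|A|\le k}F(A),\qquad g_\infty=\min_w\max_{|A|\le k}\sum_{i\in A}\ell_i(w).$$

We take $c_1>0$, since the bounds in [S] divide by it.

**Theorem 2.** *(Outer-loop convergence) Under these assumptions,*

$$\|\hat w_T-w_T^*\|^2\le\frac{2\lambda\kappa_F}{k\beta(c_1+\lambda)}\,g(w_T^*)\le\frac{2\kappa_F}{\beta c_1}\cdot\frac\lambda k\cdot g(w_T^*)\le\frac{2\kappa_F}{\beta c_1}\cdot\frac\lambda k\cdot(g_\infty+\lambda c_2). \tag{8}$$

*Proof.* Insert the factor from Lemma 1 into Eq. (6). For the last inequality, bound $F(A)$ by $c_2$ in Eq. (1). □

**Remarks:** Substituting the two schedules for $\lambda/k$ gives Eqs. (20) and (21) of [S]. The first two inequalities are its Eq. (19), after restoring the factor $g(w_T^*)$ in the middle expression. That factor is present in its Eq. (22) and is omitted afterwards.

Theorem 3 of [S] concerns the iterate after only $p$ steps. Assume that the losses are also $L$-smooth and that $w^{t+1}=w^t-\eta d_t$ with $\eta=1/(kL)$. Put $q=1-\beta/L$. For $\mathcal T\ge T$, let $w_{\mathcal T}^*$ solve Eq. (1) with the same $k$ and with $\lambda'=\lambda_0(1-\gamma)^{\mathcal T}$ in place of $\lambda$. The claim is

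$$\|w^p-w_{\mathcal T}^*\|^2\le2q^p\|w^0-\hat w_T\|^2+2c\,\frac\lambda k, \tag{9}$$

where

$$c=c'+\frac{3(p+1)\kappa_F}{Lc_1}(g_\infty+\lambda c_2),\qquad c'=\frac{2\kappa_F}{\beta c_1}(g_\infty+\lambda c_2)+\frac{2\gamma(\mathcal T-T)c_2}{\beta}.$$

**Proposition 1.** *For every $p\ge1$ and $T\ge0$, there is a one-dimensional instance that satisfies all of these assumptions and violates Eq. (9).*

Appendix 3.3 gives the instance. The original proof fails at its Eq. (33), which treats $\hat g$ as $kL$-smooth although only its pieces are. Along the run, that step asserts $\delta_t\le0$, where

$$\delta_t\triangleq h_{t+1}(w^{t+1})-h_t(w^t)+\frac\eta2\|d_t\|^2. \tag{10}$$

Smoothness does give $\delta_t\le0$ when $A_{t+1}=A_t$, but this can fail when the set changes. Keeping these terms repairs the statement.

**Theorem 3.** *(Overall convergence, corrected) Under the assumptions made for Eq. (9),*

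$$\|w^p-w_{\mathcal T}^*\|^2\le2q^p\|w^0-\hat w_T\|^2+2c'\,\frac\lambda k+R_p,\qquad R_p\triangleq2\eta\sum_{t<p}q^{p-1-t}\delta_t. \tag{11}$$

*In particular, if $\delta_t\le0$ for all $t<p$, then Eq. (9) holds with $c$ replaced by $c'\le c$, which does not grow with $p$.*

*Proof.* Let $u=w_{\mathcal T}^*$ and $E=\frac{2}{k\beta}\big(g(u)-\alpha g(w_T^*)\big)\ge0$, with $\alpha$ from Lemma 1. By Eqs. (7), (10) and (3),

$$\begin{aligned}
\|w^{t+1}-u\|^2&=\|w^t-u\|^2+2\eta\langle d_t,u-w^t\rangle+\eta^2\|d_t\|^2\\
&\le q\|w^t-u\|^2+2\eta\big(g(u)-h_{t+1}(w^{t+1})+\delta_t\big)\\
&\le q\|w^t-u\|^2+(1-q)E+2\eta\delta_t.
\end{aligned}$$

Iterating gives $\|w^p-u\|^2\le q^p\|w^0-u\|^2+(1-q^p)E+R_p$. Eq. (5) says $\|\hat w_T-u\|^2\le E$, so $\|w^0-u\|^2\le2\|w^0-\hat w_T\|^2+2E$. Therefore

$$\|w^p-u\|^2\le2q^p\|w^0-\hat w_T\|^2+2E+R_p.$$

It remains to show $E\le c'\lambda/k$. Replacing $\lambda$ by $\lambda'$ lowers $g$ at each point by an amount in $[0,(\lambda-\lambda')c_2]$, and $u$ minimizes the lowered function. Together with Bernoulli's inequality, this gives

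$$g(u)-g(w_T^*)\le(\lambda-\lambda')c_2\le\lambda\gamma(\mathcal T-T)c_2.$$

Add $(1-\alpha)g(w_T^*)\le\frac{\lambda\kappa_F}{c_1}(g_\infty+\lambda c_2)$ and multiply by $2/(k\beta)$. □

## REFERENCES

[S] Anonymous. Scheduled learning with declining diversity and incremental difficulty. Submitted version of Zhou & Bilmes (2018).

Arman Adibi, Aryan Mokhtari, and Hamed Hassani. Minimax optimization: The case of convex-submodular. arXiv:2111.01262, 2021.

Michele Conforti and Gérard Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods with inexact oracle: The strongly convex case. CORE Discussion Paper 2013/16, 2013.

Torbjörn Larsson, Michael Patriksson, and Ann-Brith Strömberg. On the convergence of conditional ε-subgradient methods for convex programs and convex–concave saddle-point problems. *European Journal of Operational Research*, 151:461–473, 2003.

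Maxim Sviridenko, Jan Vondrák, and Justin Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728, 2013.

Tianyi Zhou and Jeff Bilmes. Minimax curriculum learning: Machine teaching with desirable difficulties and scheduled diversity. In *ICLR*, 2018.

## 3 APPENDIX

### 3.1 OTHER UPDATE RULES

Suppose $w^t\to\hat w$, so that $w^t$ and $d_t$ are bounded. We verify Eq. (4) for the other rules named in [S]. If $b_t\ge0$ is nondecreasing and $\|x_t\|\le M$, summation by parts gives

$$\Big\|\sum_{t<n}b_t(x_t-x_{t+1})\Big\|\le2Mb_{n-1}. \tag{12}$$

*Momentum.* Here $\eta_td_t=(w^t-w^{t+1})+\theta(w^t-w^{t-1})$ with $\sum_t\eta_t=\infty$. The right side telescopes, so take $a_t=\eta_t$.

*Nesterov's method.* Let $w^t$ be the points where gradients are evaluated. With a fixed step $\eta$ and nondecreasing $\theta_t\in[0,1]$,

$$\eta d_t=(w^t-w^{t+1})+\theta_t(w^t-w^{t-1})-\eta\theta_t(d_t-d_{t-1}).$$

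The partial sums are bounded by Eq. (12), so take $a_t=1$.

*Adagrad.* In coordinate $i$, we have $\eta d_{t,i}=b_t(w_i^t-w_i^{t+1})$ with $b_t=(\epsilon+\sum_{s\le t}d_{s,i}^2)^{1/2}$. Eq. (12) gives $\sum_{t<n}d_{t,i}=O(\sqrt n)$, so take $a_t=1$.

*Stochastic gradients.* Let $w^{t+1}=w^t-\eta_t(d_t+\xi_t)$, with deterministic steps satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Let the $\xi_t$ be martingale differences with bounded second moments. The martingale $\sum_t\eta_t\xi_t$ is bounded in $L^2$ and hence converges almost surely. So Eq. (4) holds with $a_t=\eta_t$ on almost every convergent run.

### 3.2 GLOBAL MINIMIZERS OF THE SURROGATE

Suppose $\hat w$ minimizes a function $\hat g$ with $\alpha g\le\hat g\le g$, whether or not the algorithm reaches it. As observed in [S], $\alpha g(\hat w)\le\hat g(\hat w)\le\hat g(w^*)\le g(w^*)$.

Let $s\in(0,1)$. By monotonicity, the maximum in Eq. (1) at $w_s=(1-s)w^*+s\hat w$ is attained by a set of size $k$. Strong convexity of that set's objective gives

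$$g(w^*)\le g(w_s)\le(1-s)g(w^*)+\frac s\alpha\,g(w^*)-\frac{k\beta}{2}s(1-s)\|\hat w-w^*\|^2.$$

Subtract $g(w^*)$, divide by $s$, and let $s\to0$ to obtain Eq. (2).

### 3.3 PROOF OF PROPOSITION 1

*Proof.* Let $N=(T+1)p+1$, and let $K$ be the largest budget used in stages $0,\dots,T$. Take $F(A)=|A|$. For each integer $j\in[-N,N]$, let $V$ contain $K$ samples with loss

$$\ell_j(w)=\tfrac12(w+j)^2+N^2+N+1-j^2-|j|\ \ge\ 1.$$

Then $\beta=L=1$, $\kappa_F=0$ and $c_1\ge1$.

The part of $\ell_j(w)$ that depends on $j$ is $jw-j^2/2-|j|$. For an integer $w$ with $|w|\le N$, its unique maximizer is $j=\operatorname{sgn}(w)(|w|-1)$, where $\operatorname{sgn}(0)=0$. Greedy selects $k$ copies of that sample, and a gradient step of size $1/k$ moves $w$ to $-j$.

Thus $|w|$ decreases by exactly one per step until it reaches $0$, where it stays with zero gradient. Every inner loop, if continued, converges to $0$. This point solves Eq. (1) at each of these stages, because $g(w)\ge k\ell_0(w)+\lambda k=g(0)+kw^2/2$.

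Start stage $0$ at $w=N$ and take $\mathcal T=T$. Stage $T$ ends with $|w^p|=1$, so the left side of Eq. (9) is $1$. The right side is $0$, because $q=0$ and $c=0$. □

The failure does not depend on having $\kappa_F=0$ or $\beta=L$. Take $F(A)=\sqrt{|A|}$ and the valid constant $\beta=1-\epsilon$. The iterates and the minimizer are unchanged, while the right side of Eq. (9) tends to $0$ as $\epsilon,\lambda_0\to0$.
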